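# Periodic oscillations in electrostatic actuators with arbitrary feedback gains and delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the positive $T$-periodic solutions of the delayed actuator equation
$$\ddot x+h(x)\dot x+x=1-\frac{e\,\big(V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d)\big)^2}{x^2},\qquad x_d(t)=x(t-d),$$
with linear damping $h(x)=c$ or squeeze film damping $h(x)=\gamma/x^3$. Amster, Rivera and Arredondo found two such solutions by local continuation. We use a global degree argument instead. For squeeze film damping, any period and any gains, we prove that every nonzero voltage below a threshold produces one asymptotically stable and one unstable solution. The threshold depends on the gains but not on the delay. For linear damping the same holds for generic voltages below the threshold. We also give explicit conditions for the existence of two solutions. When $g_2=0$ and $-1/\sqrt{3e}\le g_1\le0$, they cover every delay, every period and every positive voltage below pull-in. Finally, the dependence on the gains cannot be removed: for $d=T/2$, $g_2=0$ and large $g_1$, a suitable AC signal of size $O(g_1^{-1/4})$, added to any given DC voltage, leaves no positive $T$-periodic solution.

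## 1. Introduction

Nathanson's actuator is a capacitor with one fixed electrode and one electrode held by a spring. A voltage $V(t)$ draws the electrodes together, while the spring and the surrounding gas resist the motion. In dimensionless variables, the gap $x>0$ obeys
$$\ddot x+h(x)\dot x+x=1-\frac{eV^2(t)}{x^2},\tag{1}$$
where $e>0$, $V$ is continuous and $T$-periodic, and
$$h(x)=c\quad\text{(linear damping)}\qquad\text{or}\qquad h(x)=\gamma/x^3\quad\text{(squeeze film damping)},$$
with $c,\gamma>0$. A constant voltage gives two equilibria exactly when $0<eV^2<4/27$. The upper limit defines the pull-in voltage.

For linear damping, Gutiérrez and Torres [5] proved that two periodic solutions of (1) are born in a saddle-node bifurcation. Related existence results appear in [7], and Cheng, Huang and Wang [3] recently extended the multiplicity theory to singular Liénard equations with a variable exponent operator. Squeeze film damping is treated by Berón and Rivera [2] and by Lu, Yu and An [8]. These works concern equations without delay.

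**Delayed feedback.** A controller of Pyragas type [10] adds to the voltage the difference between the present state and a past state; see [11] for its use in resonators. Then $V$ is replaced in (1) by
$$V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d),\qquad g_1,g_2\in\mathbb R,\quad d\ge0 .$$
The closest earlier work is that of Amster, Rivera and Arredondo [1]. For linear damping and under a restriction on the period, they continue the periodic solutions of (1) to small gains [1, Theorem 10], and to small delays when the gains satisfy further inequalities [1, Theorem 13]. They also obtain two solutions for nearly constant voltages when the delay avoids a countable set [1, Theorem 9]. The size of the small parameter is not estimated in these three results.

Our aim is to obtain two solutions when neither the gains nor the delay are small and the voltage has an arbitrary profile. The electrostatic force is attractive whatever the controller does, and this yields bounds that involve neither the gains nor the delay. From them we derive the following.

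- For arbitrary gains, delay and period, sufficiently small nonzero voltages give a stable and an unstable solution. This holds for all such voltages under squeeze film damping, and for generic ones under linear damping (Theorem 11).
- Explicit inequalities guarantee two solutions (Theorem 8). They reach the pull-in voltage for an interval of negative position gains. For any fixed gains they locate the pull-in threshold up to an error that vanishes at high frequency or strong damping (Corollary 9).
- For small gains or small delay, a positive voltage gives exactly as many solutions as (1), provided those of (1) are nondegenerate (Theorem 12). The inequalities on the gains in [1, Theorem 13] are not needed.
- Large gains can destroy all $T$-periodic solutions at arbitrarily small positive voltages (Theorem 13).

The scheme "degree one on a subset, degree zero in total" is due to Fabry, Mawhin and Nkashama [4], and was applied to (1) in [5]. Reading instability from the index follows Ortega [9], as does [1]. That singular damping can keep solutions away from a singularity is familiar from equations without delay; compare [8].

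Section 2 contains the a priori bounds and the facts we need on degree and stability. The main results are stated and proved in Section 3. Section 4 evaluates the explicit conditions for the device considered in [1], and the Appendix proves an estimate for an oscillatory integral.

## 2. Preliminary results

Put $v=\sqrt e\,V$ and $k=(k_1,k_2)=\sqrt e\,(g_1,g_2)$, with Euclidean norm $|k|$. The equation becomes
$$\ddot x+h(x)\dot x+x=1-\frac{w^2}{x^2},\qquad w=v+Kx,\qquad Kx=k_1(x-x_d)+k_2(\dot x-\dot x_d).\tag{2}$$
Throughout, *solution* means positive $T$-periodic solution of class $C^2$. For a solution we write
$$m=\min x,\qquad M=\max x,\qquad F=w^2/x^2 .$$
Let $C^j_T$ be the space of $T$-periodic $C^j$ functions, and $C_T=C^0_T$. For a periodic function $f$, we denote by $\bar f$ its mean, by $\|f\|_2=(\overline{f^2})^{1/2}$ its root mean square, and by $\operatorname{Var}f=\int_0^T|\dot f|$ its variation. Also $\operatorname{osc}f=\max f-\min f$.

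Let $H$ be a primitive of $h$, and set
$$\varphi(s)=s\sqrt{1-s},\qquad v^*=\max_{[0,1]}\varphi=\varphi(2/3)=\frac{2}{3\sqrt3},\qquad d_*=\operatorname{dist}(d,T\mathbb Z),$$
$$\ell(b)=\min\Big\{\frac{T}{h(b)},\frac{T^2}{2}\Big\},\qquad E=(1+|k_1|)\,\ell(2)+2|k_2|\sqrt{\ell(2)} .$$
Thus $v^*$ is the normalized pull-in voltage. The function $\ell$ is nondecreasing.

### A priori bounds

**Lemma 1.** *For all $v\in C_T$, $k\in\mathbb R^2$ and $d\ge0$, every solution of (2) has the following properties.*

1. *$m\le1$, $M<2$, $\dot x\le1$, and $\rho:=\sqrt{\dot x^2+(1-x)^2}\le1-m+H(x)-H(m)$.*
2. *$H(M)-H(m)\le T$ and $M-m\le\ell(M)$. In particular $|\dot x|\le1+T$.*
3. *$\bar F=1-\bar x$. Hence $\|w\|_2\le M\sqrt{1-m}$, and $\|w\|_2\ge m\sqrt{1-M}$ if $M\le1$.*
4. *$\|Kx\|_2\le|k_1|(M-m)+2|k_2|\sqrt{M-m}$.*
5. *$|w|\le\varphi(m)$ wherever $x=m$. If $M\le1$, then $|w|\ge\varphi(M)$ wherever $x=M$.*

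*Proof.* At a point where $\dot x=0$ and $\ddot x\ge0$ we have $x\le1-F\le1$. This gives $m\le1$ and the first half of 5. The second half is analogous.

Next, $\frac{d}{dt}(\rho^2/2)=-h(x)\dot x^2-F\dot x$. Suppose $\dot x(t)>0$, and let $t_1$ be the last zero of $\dot x$ before $t$. Then $\ddot x(t_1)\ge0$, so $x(t_1)\le1$ and $\rho(t)\le\rho(t_1)\le1-m$. It follows that $\dot x\le1$ and $M\le2-m$. The latter also gives $\rho\le1-m$ at the zeros of $\dot x$.

Suppose $\dot x(t)<0$, and let $t_2$ be the next zero of $\dot x$. On $[t,t_2)$ we have $\rho\dot\rho\ge-h(x)\dot x^2\ge\rho\,h(x)\dot x$. So $\rho-H(x)$ is nondecreasing there, and its value at $t_2$ is at most $1-m-H(m)$. This proves 1.

Let $x(t_0)=m$. Integrating $\frac d{dt}(\dot x+H(x))\le1$ from $t_0$ to the next point where $x=M$ gives $H(M)-H(m)\le T$. Since $h$ is nonincreasing, $M-m\le T/h(M)$. Moreover $\ddot x\le1$ wherever $\dot x>0$, so $\dot x(t)\le t-t_0$ for $t\ge t_0$, and $M-m\le T^2/2$. This proves 2.

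Averaging (2) gives 3. Finally, integration by parts yields
$$\|\dot x\|_2^2=\overline{(M-x)(\ddot x+h(x)\dot x)}\le M-m,$$
which gives 4. ∎

It remains to keep the solutions away from $x=0$. This is not automatic even when $v>0$, because the controller can make $w$ vanish. Define
$$R=1+c+c^2,\qquad \sigma=\min\Big\{k_1+|k|,\ \tfrac12\max\{k_1,0\}\,d_*^2+|k_2|\,d_*\Big\}\ge0 .$$

**Lemma 2.** *In each of the following cases, every solution satisfies $m\ge a>0$.*

- **(N1)** *The damping is of squeeze film type and $v\not\equiv0$. Here $a=(M_0^{-2}+2T/\gamma)^{-1/2}$, with $M_0=\|v\|_2^2/\big(4(1+|k_1|+|k_2|)^2\big)$.*
- **(N2)** *The damping is linear and $a:=\min v-R\sigma>0$.*
- **(N3)** *The damping is linear and $a:=\|v\|_2-E>0$.*

*Proof.* By Lemma 1,
$$\|v\|_2\le M+|k_1|(M-m)+2|k_2|\sqrt{M-m}.$$
The right side is at most $m+E$, which settles (N3). It is also at most $2(1+|k_1|+|k_2|)\sqrt M$, so $M\ge M_0$. For squeeze film damping, Lemma 1(2) reads $m^{-2}-M^{-2}\le2T/\gamma$, which settles (N1).

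For (N2), put $s=x-m\in[0,2]$. Lemma 1(1) gives $\dot s^2+(1-m-s)^2\le(1-m+cs)^2$, and therefore
$$\dot s^2+s^2\le2Rs.\tag{3}$$
Thus $(s,\dot s)$ stays in the disc of centre $(R,0)$ and radius $R$. On this disc $k_1s+k_2\dot s\le R(k_1+|k|)$.

Let $s(t_0)=0$. By (3), $\sqrt s$ has Lipschitz constant $\sqrt{R/2}$. Hence $s(t_0-d)\le Rd_*^2/2$ and $|\dot s(t_0-d)|\le Rd_*$. Together these bounds give
$$w(t_0)=v(t_0)-k_1s(t_0-d)-k_2\dot s(t_0-d)\ge\min v-R\sigma .$$
Since $m\ge\varphi(m)\ge w(t_0)$, the proof is complete. ∎

Condition (N1) puts no restriction on the controller. For linear damping, a bound of this kind holds for most voltages.

**Lemma 3.** *Let the damping be linear and fix $k$. There is an open dense set $\mathcal U\subset C_T$ with the following property. For each $v\in\mathcal U$ there is $a>0$ such that $m\ge a$ for all solutions with voltage $v+\mu$ and delay $d$, for every $\mu\in\mathbb R$ and $d\ge0$.*

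We refer to the case of linear damping with $v\in\mathcal U$ as **(N4)**.

*Proof.* Lemma 1 and (2) give $\operatorname{Var}x\le T(1+T)$ and $\operatorname{Var}\dot x\le cT(1+T)+2T$. Hence $\operatorname{Var}Kx\le Z$, where $Z$ depends only on $c,T,k$. For $0<r\le T$ define
$$\Delta_r(v)=\inf\Big\{\int_{t_0}^{t_0+r}|v+z|\,dt:\ t_0\in\mathbb R,\ z\in C^1_T,\ \operatorname{Var}z\le Z\Big\}.$$
This function of $v$ is Lipschitz continuous on $C_T$ and is unchanged by adding constants. Let $\mathcal U$ be the open set of those $v$ with $\Delta_r(v)>r\sqrt{rT}$ for some $r$.

If $x(t_0)=m$, then $x\le m+r$ on $[t_0,t_0+r]$. Since $|w|=x\sqrt F$ and $\bar F\le1$, the Cauchy–Schwarz inequality gives $\Delta_r(v)\le(m+r)\sqrt{rT}$. For $v\in\mathcal U$ this is a positive lower bound on $m$.

To prove density, take $v_1\in C_T^1$ and $\varepsilon>0$. Choose $r=T/j$ with $j\in\mathbb N$ so large that $\sqrt{rT}<\varepsilon/4$. Let $n$ be a multiple of $j$ and $\chi_n(t)=\cos(2\pi nt/T)$. Testing against $\chi_n$ and integrating by parts,
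$$\Delta_r(v_1+\varepsilon\chi_n)\ge\frac{\varepsilon r}{2}-\frac{T}{\pi n}(Z+\operatorname{Var}v_1).$$
For large $n$ this exceeds $\varepsilon r/4$, so $v_1+\varepsilon\chi_n\in\mathcal U$. ∎

### Degree and stability

Write (2) as $\ddot x+\mathcal N(x)=0$. Let $D=d/dt$ and let $J=(1-D^2)^{-1}:C_T\to C_T^1$, a compact operator. The solutions are the fixed points of $\Phi(x)=J(x+\mathcal N(x))$ in the open cone $\mathcal C=\{x\in C^1_T:x>0\}$.

If the solutions in an open set $U\subset\mathcal C$ form a compact set, we write $\deg(U)$ for the Leray–Schauder degree of $I-\Phi$ on a small neighbourhood of that set. When $(v,k)$ ranges over a compact set, solutions with $m\ge a>0$ are bounded in $C_T^2$, by Lemma 1 and (2). They therefore form a compact subset of $\mathcal C$.

**Proposition 4.** *Under any of (N1)–(N4), $\deg(\mathcal C)=0$.*

*Proof.* Replace $v$ by $v+\mu$, where $\mu$ runs from $0$ to $2$ if $\bar v\ge0$, and from $0$ to $-2$ otherwise. The norm $\|v+\mu\|_2$ does not decrease along this path. In case (N2) we have $\mu\ge0$, so the minimum does not decrease either. Thus the lower bound on $m$ persists in all four cases. Since $Kx$ has mean zero, a solution at the end of the path would satisfy $\|w\|_2\ge|\bar w|\ge2$. Lemma 1(3) excludes this. ∎

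The variational equation at a solution $x$ is
$$\ddot u+\frac{d}{dt}\big(h(x)u\big)+u-\frac{2F}{x}\,u+\frac{2w}{x^2}\,Ku=0.\tag{4}$$
We use the following standard facts on periodic retarded equations [6]. The number $\exp(\mu T)$ is a Floquet multiplier if and only if (4) is solved by $\exp(\mu t)p(t)$ for some $T$-periodic $p\not\equiv0$. If all multipliers lie inside the unit circle, then $x$ is locally asymptotically stable. If one lies outside, then $x$ is unstable. We call $x$ *nondegenerate* if $1$ is not a multiplier.

**Lemma 5.** *A solution with no multiplier in $[1,\infty)$ is isolated and has index $-1$. Consequently, if $\deg(U)=1$, then $U$ contains a solution with a multiplier in $[1,\infty)$.*

*Proof.* For $\mu\ge0$ put $D_\mu=D+\mu$. Substituting $u=\exp(\mu t)p$ in (4) gives $D_\mu^2p+G_\mu p=0$, where
$$G_\mu p=c_0p+c_1D_\mu p+\exp(-\mu d)\big(c_2p_d+c_3(D_\mu p)_d\big)$$
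and the coefficients $c_i\in C_T$ do not depend on $\mu$. The operators
$$-J(D_\mu^2+G_\mu)=I-J(1+2\mu D+\mu^2+G_\mu)$$
are compact perturbations of the identity on $C^1_T$. They are injective by hypothesis, and at $\mu=0$ the operator is $I-\Phi'(x)$.

Periodic functions satisfy $\mu\|p\|_\infty\le\|D_\mu p\|_\infty$. Hence $\|G_\mu p\|_\infty\le\frac12\|D_\mu^2p\|_\infty$ for large $\mu$, and $G_\mu$ can then be deformed to zero without losing injectivity. So the index of $x$ equals that of $-JD_\mu^2$. The eigenvalues of this operator are $-(\mu+i\omega)^2/(1+\omega^2)$, with $\omega\in\frac{2\pi}T\mathbb Z$. Only $\omega=0$ gives a negative real eigenvalue, and it is simple. The index is therefore $-1$.

If no solution in $U$ had a multiplier in $[1,\infty)$, summing the indices would give $\deg(U)\le0$. ∎

Written for $X=(u,\dot u)$, equation (4) has the form
$$\dot X=\mathbf A(t)X+\mathbf B(t)(X-X_d),\qquad \mathbf B=-\frac{2w}{x^2}\begin{pmatrix}0&0\\k_1&k_2\end{pmatrix}.$$

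**Lemma 6.** *Let $\mathbf A_0$ be a continuous $T$-periodic matrix. Suppose that $\dot X=\mathbf A_0X$ has all its multipliers inside the unit circle, or that it has one outside. Then there is $\varepsilon>0$ such that $\dot X=\mathbf AX+\mathbf B(X-X_d)$ has the same property whenever $\mathbf A,\mathbf B$ are continuous and $T$-periodic, $d\ge0$, and*
$$\|\mathbf A-\mathbf A_0\|_\infty+\|\mathbf B\|_\infty\min\{d,1\}\le\varepsilon .$$

*Proof.* For $\operatorname{Re}\mu\ge0$, consider the operators
$$L_0(\mu)p=D_\mu p-\mathbf A_0p,\qquad L(\mu)p=D_\mu p-\mathbf Ap-\mathbf B\big(p-\exp(-\mu d)p_d\big)$$
from periodic $C^1$ functions to periodic continuous functions, with values in $\mathbb C^2$. They are Fredholm of index zero and analytic in $\mu$. The identity
$$p(t)-\exp(-\mu d)p(t-d)=\int_0^d\exp(-\mu s)(D_\mu p)(t-s)\,ds,$$
used when $d\le1$, and the trivial bound when $d>1$, give
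$$\|(L(\mu)-L_0(\mu))p\|_\infty\le2\varepsilon\big(\|p\|_\infty+\|D_\mu p\|_\infty\big).\tag{5}$$

In the first case, variation of constants gives $\|p\|_\infty+\|D_\mu p\|_\infty\le C\|L_0(\mu)p\|_\infty$, uniformly for $\operatorname{Re}\mu\ge0$. So $L(\mu)$ is injective on this half-plane if $2C\varepsilon<1$.

In the second case, choose a closed disc in $\operatorname{Re}\mu>0$ such that $L_0$ has a kernel at the centre and is invertible on the boundary. By (5), $L(\mu)^{-1}$ is bounded on the boundary, uniformly for small $\varepsilon$. If $L(\mu)$ were injective on the whole disc, the maximum principle would give the same bound at the centre. For small $\varepsilon$ this contradicts (5), applied to an element of the kernel. ∎

**Lemma 7.** *For fixed damping, $k$ and $d$, there is a residual set $\mathcal G\subset C_T$ such that all solutions are nondegenerate when $v\in\mathcal G$.*

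*Proof.* Consider the smooth map $(x,v)\mapsto\ddot x+\mathcal N(x)$ from $(C_T^2\cap\mathcal C)\times C_T$ to $C_T$. It is Fredholm of index zero in $x$. Its derivative in the direction $(u,f)$ is
$$\mathcal Lu+\frac{2w}{x^2}\Big(f+Ku-\frac{w}{x}u\Big),\qquad \mathcal Lu:=\ddot u+\frac d{dt}\big(h(x)u\big)+u .$$
If $\mathcal Lu=0$, then $\bar u=0$, so $u$ has a periodic primitive $y$. It satisfies $\ddot y+h(x)\dot y+y=\text{const}$. Multiplying by $\dot y$ and integrating gives $\int_0^Th(x)u^2=0$. Thus $\mathcal L$ is injective, hence onto.

Choosing $f=wu/x-Ku$ shows that the full derivative is onto. The Sard–Smale theorem [12], applied to the projection $(x,v)\mapsto v$ of the zero manifold, gives the result. ∎

## 3. Main results

### Explicit conditions for two periodic solutions

For $0<b<1$ define
$$\Theta(b)=(b-\ell(b))\sqrt{1-b}-|k_1|\,\ell(b)-2|k_2|\sqrt{\ell(b)} .$$
Let $P=1+c$ for linear damping and $P=1+T$ for squeeze film damping. With $a$ as in Lemma 2, put
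$$Q=1+h(a)P+a^{-2}\big(\|v\|_\infty+|k_1|+2|k_2|P\big)^2 .$$
When $0<v<v^*$, define $\alpha\le\beta$ in $(0,2/3)$ by $\varphi(\alpha)=\min v$ and $\varphi(\beta)=\max v$.

**Theorem 8.** *Assume one of (N1)–(N3) and one of the following conditions.*

- (a) *$\|v\|_2<\Theta(b)$ for some $b\in(0,1)$.*
- (b) *$\|v\|_\infty+|k_1|\min\{2/3,\,Pd_*\}+|k_2|\min\{P,\,Qd_*\}<v^*$.*
- (c) *$0<v<v^*$, $k_2=0$, $k_1\le0$, and $|k_1|(\beta-\alpha)<\min v+\max v$.*
- (d) *$0<v<v^*$, $k_2=0$, $k_1\le0$, $d_*=T/2$, and the damping is linear.*

*Then (2) has two solutions $x_1,x_2$ with $\max x_1<b<\max x_2$. Here $b=2/3$ in cases (b) and (d), and in case (c) $b$ is any number slightly larger than $\beta$. The solution $x_1$ has a multiplier in $[1,\infty)$. In particular it is unstable if it is nondegenerate.*

In cases (c) and (d) we have $\sigma=0$, so (N1) or (N2) holds automatically.

*Proof.* Let $\nu=\|v\|_2$. We deform the equation in two stages. First the gains $\lambda k$ go from $\lambda=1$ to $\lambda=0$. Then, with zero gains, $v^2$ is replaced by $(1-\theta)v^2+\theta\nu^2$, with $0\le\theta\le1$. The bound $m\ge a$ of Lemma 2 holds along the whole deformation.

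*Step 1: no solution along the deformation has $M=b$.* Suppose $M=b=x(t_0)$. In case (a), Lemma 1 gives
$$(b-\ell(b))\sqrt{1-b}\le\|w\|_2\le\nu+|k_1|\ell(b)+2|k_2|\sqrt{\ell(b)},$$
which is a contradiction in both stages.

In the other cases we use $|w(t_0)|\ge\varphi(b)$. This is impossible in the second stage, where $|w|\le\|v\|_\infty<\varphi(b)$. Consider the first stage.

*Case (b).* Lemma 1 gives $|\dot x|\le P$, and then (2) gives $|\ddot x|\le Q$. Since $\dot x(t_0)=0$, the number $|w(t_0)|$ is at most the left side of (b). So $|w(t_0)|<v^*=\varphi(b)$, a contradiction.

*Case (c).* Where $x=m$ we have $w\ge\min v$. Hence $\varphi(m)\ge\varphi(\alpha)$ and $m\ge\alpha$. Therefore
$$\min v-|k_1|(b-\alpha)\le w(t_0)\le\max v .$$
For $b$ slightly larger than $\beta$, this gives $|w(t_0)|<\varphi(b)$, a contradiction.

*Case (d).* Put $y=x-x_d$ and $\kappa=\lambda|k_1|$. Then $y_d=-y$, $w=v-\kappa y$ and $w_d=v_d+\kappa y$. Since $w(t_0)\le v(t_0)<v^*$, we must have $w(t_0)\le-v^*$. Thus $z:=\kappa\max y>v^*$.

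At a maximum point of $y$ we have $\dot y=0$, $|w|<z<w_d$ and $x_d<x\le2/3$. Subtracting the shifted equation from (2), we find at that point
$$\ddot y=\frac{w_d^2}{x_d^2}-\frac{w^2}{x^2}-y>(v^*)^2\Big(\frac1{x_d^2}-\frac1{x^2}\Big)-y\ge\frac4{27}\cdot\frac{2y}{(2/3)^3}-y=0 .$$
This is impossible at a maximum.

*Step 2: the set $U_b=\{x\in\mathcal C:\max x<b\}$ has degree one.* By Step 1 we may assume $k=0$ and $v\equiv\nu$. In all cases $0<\nu<\varphi(b)$. Every solution now has $m\ge\varphi(m)\ge\nu$. So we may fix $a_0\in(0,\nu)$ and work in the set $\{a_0<x<b\}$. Take $x_0\in(a_0,b)$ and consider
$$\ddot x+\theta\,\mathcal N(x)-(1-\theta)(x-x_0)=0,\qquad0\le\theta\le1 .$$
Since $\varphi(a_0)<\nu<\varphi(b)$, we have $\ddot x<0$ at a critical point with $x=a_0$, and $\ddot x>0$ at a critical point with $x=b$. Hence no solution lies on the boundary of the set. Also $\dot x$ is uniformly bounded, because $\dot x+\theta H(x)$ has a bounded derivative and $\dot x$ vanishes somewhere. At $\theta=0$ the fixed point operator is the constant $x_0$. So $\deg(U_b)=1$.

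*Step 3.* Lemma 5 provides $x_1\in U_b$. By Proposition 4 the set $\{x\in\mathcal C:\max x>b\}$ has degree $-1$, so it contains a solution $x_2$. ∎

**Corollary 9.** *The following statements hold for every period and every delay.*

1. *For squeeze film damping and any gains, $\sup\Theta>0$. There are at least two solutions whenever $0<\|v\|_2<\sup\Theta$.*
2. *For either damping and any gains, there are at least two solutions if $E<\|v\|_2<v^*-E$, and none if $\|v\|_2>v^*+E$.*
3. *For either damping, $k_2=0$ and $-1/\sqrt3\le k_1\le0$, there are at least two solutions if $0<v<v^*$, and none if $v>v^*$ everywhere.*

*Proof.* For 1, note that $\ell(b)=O(b^3)$, so $\Theta(b)/b\to1$ as $b\to0$.

For 2, we have $\Theta(2/3)\ge v^*-E$, and (N1) or (N3) holds. Conversely, if a solution exists, Lemma 1 gives
$$\|v\|_2\le(m+\ell(2))\sqrt{1-m}+\|Kx\|_2\le v^*+E .$$

For 3, condition (c) holds because $\beta-\alpha<\beta=\max v/\sqrt{1-\beta}<\sqrt3\max v$. Nonexistence follows from the inequality $\varphi(m)\ge\min v$, obtained as in case (c). ∎

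For fixed gains, $E\to0$ when $T\to0$ or when the damping constant tends to infinity. In these limits, statement 2 identifies the pull-in threshold as $\|v\|_2=v^*$, whatever the controller.

### A stable and an unstable solution for arbitrary gains and delay

Near $x=0$, squeeze film damping rules out degeneracy even for large gains.

**Lemma 10.** *For squeeze film damping there is $b_0=b_0(\gamma,T,k)>0$ such that, for all $v$ and $d$, every solution with $M\le b_0$ is nondegenerate.*

*Proof.* Constants $C$ depend only on $\gamma,T,k$, and $M$ is taken small. By Lemma 1(2), $m\ge M/2$. At a maximum point of $\dot x$, equation (2) gives $\dot x\le M^3/\gamma$. As $\dot x$ has mean zero, $\operatorname{Var}x\le2TM^3/\gamma$. Hence $\operatorname{Var}h(x)\le C/M$.

Suppose that $u\not\equiv0$ is real, $T$-periodic and satisfies (4). Put $W=\|u\|_\infty+\|\dot u\|_2$ and $\Pi=\dot u+h(x)u$. Then
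$$\dot\Pi=-u+\frac{2F}{x}u-\frac{2w}{x^2}Ku.\tag{6}$$
We have $\|w/x\|_2^2=\bar F\le1$ and $\|Ku\|_2\le C\|\dot u\|_2$. So $\operatorname{Var}\Pi\le CW/M$.

At the extreme points of $u$ we have $\Pi=h(x)u$. Since $h(x)\ge\gamma/M^3$, it follows that
$$\operatorname{osc}u\le\frac{M^3}{\gamma}\big(\operatorname{Var}\Pi+\|u\|_\infty\operatorname{Var}h(x)\big)\le CM^2W .$$
Integration by parts now gives
$$\int_0^T\dot u^2=\int_0^T\Pi\dot u-\int_0^Th(x)u\dot u\le\big(\operatorname{Var}\Pi+\|u\|_\infty\operatorname{Var}h(x)\big)\operatorname{osc}u\le CMW^2 .$$

Normalize $u$ so that $\max u=\|u\|_\infty=1$. For small $M$, the last two estimates give $\|\dot u\|_2\le C\sqrt M$ and $u\ge1/2$. Averaging (6) and using $\bar F\ge1-M$, we obtain
$$\frac{1-M}{M}\le1+\frac{C}{\sqrt M}.$$
This is false for small $M$. ∎

**Theorem 11.** *Fix the period, the damping and any gains $k\in\mathbb R^2$. There is $\vartheta>0$ such that, for every $d\ge0$ and every $v\in C_T$ with $0<\|v\|_\infty<\vartheta$, equation (2) has a locally asymptotically stable solution. Moreover:*

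1. *For squeeze film damping, it also has an unstable solution.*
2. *For linear damping, it has a second solution if $v$ belongs to the open dense set $\mathcal U$, which does not depend on $d$. It has an unstable solution if $v$ belongs to the residual set $\mathcal U\cap\mathcal G$.*

*Proof.* With $x=1+y$, equation (2) becomes
$$y=(D^2+h(1)D+1)^{-1}\Big[\big(h(1)-h(1+y)\big)\dot y-\frac{(v+Ky)^2}{(1+y)^2}\Big].$$
The operator $K:C^1_T\to C_T$ is bounded uniformly in $d$. On the ball $\|y\|_{C^1}\le\|v\|_\infty$, the right side has norm $O(\|v\|_\infty^2)$ and Lipschitz constant $O(\|v\|_\infty)$. For small $\vartheta$, the contraction principle gives a solution $x_s$.

The coefficients of the variational equation at $x_s$ differ by $O(\|v\|_\infty)$ from those of $\ddot u+h(1)\dot u+u=0$. By Lemma 6, after reducing $\vartheta$, all multipliers of $x_s$ lie inside the unit circle, for every $d$.

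For squeeze film damping, choose $b\le b_0$ with $\Theta(b)>0$, and require $\vartheta\le\Theta(b)$. Theorem 8(a) gives a solution $x_1$ with $\max x_1<b$ and a multiplier in $[1,\infty)$. By Lemma 10 this multiplier exceeds $1$, so $x_1$ is unstable.

For linear damping and $v\in\mathcal U$, Proposition 4 and Lemma 5 give $\deg(\mathcal C\setminus\{x_s\})=1$. By Lemma 5 there is another solution, with a multiplier in $[1,\infty)$. If $v\in\mathcal G$, this multiplier exceeds $1$. ∎

**Remark.** Some voltages must be excluded in statement 2. Let $k=0$ and $v=\varepsilon v_1$, where $v_1\not\equiv0$ vanishes on an interval $I$. We claim that for small $\varepsilon$ there is only one solution.

By Lemma 1, any sequence of solutions with $\varepsilon\to0$ has a uniformly convergent subsequence. Its limit $x\ge0$ satisfies $\ddot x+c\dot x+x=1$ on $I$ and on $\{x>0\}$. In particular $x\not\equiv0$. If $x$ had a zero, (3) would give $\rho=1$ at both ends of a component of $\{x>0\}$. This contradicts $\frac d{dt}\rho^2=-2c\dot x^2$. So $x\equiv1$, and the convergence holds in $C^2_T$. Near $1$ the solution is unique by the implicit function theorem, which proves the claim.

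### Exact number of solutions for small gains or small delay

**Theorem 12.** *Let $v>0$, with either damping. Assume that the solutions of (2) with $k=0$ are all nondegenerate, and call them $\psi_1,\dots,\psi_n$. For every $\kappa>0$ there is $\varepsilon>0$ such that, if*
$$|k|\le\kappa\qquad\text{and}\qquad|k|\min\{d,1\}\le\varepsilon,$$
*then (2) has exactly $n$ solutions $x_1,\dots,x_n$. If the multipliers of $\psi_j$ lie inside the unit circle, then $x_j$ is locally asymptotically stable. If one lies outside, then $x_j$ is unstable.*

*Proof.* The $\psi_j$ are finite in number, since they are isolated and form a compact set. The norm of $K:C_T^2\to C_T$ is at most $C|k|\min\{d,1\}$. Apply the implicit function theorem with the operator $K$ as parameter. For small $\varepsilon$ it gives a unique solution $x_j$ in a fixed $C^2_T$-neighbourhood of $\psi_j$, and $x_j\to\psi_j$ as $\varepsilon\to0$. Lemma 6 gives the assertions on stability.

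Suppose that further solutions exist along a sequence $\varepsilon\to0$. Since $|k|\le\kappa$ and $\sigma\le2\varepsilon$, Lemma 2 bounds them below uniformly. They are therefore bounded in $C_T^2$, and $Kx\to0$ uniformly. A subsequence converges in $C_T^1$, and by (2) also in $C_T^2$, to some $\psi_j$. This contradicts local uniqueness. ∎

In the setting of [1, Theorems 10 and 13], the hypothesis holds with $n=2$; see [1, Theorem 2 and Remark 2]. Theorem 12 then shows that the continued solutions are the only ones. It also shows that one neighbourhood of $k=0$ serves for all delays, and that any gains are allowed when the delay is small.

### Loss of periodic solutions for large gains

The threshold $\vartheta$ in Theorem 11 cannot be chosen independently of $k$, and the sign of $k_1$ in Theorem 8(d) matters.

**Theorem 13.** *Fix the period, either damping, and $v_0>0$. Let $d=T/2$ and $k_2=0$. There is $\Lambda>0$ such that, for every sufficiently large $k_1$, one can find a smooth $T$-periodic function $f$ with*
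$$\bar f=0,\qquad\|f\|_\infty\le\Lambda k_1^{-1/4},$$
*for which (2) with $v=v_0+f$ has no positive $T$-periodic solution.*

The difference $x-x_d$ behaves as a fast oscillator whose frequency depends on the unknown solution. We choose $f$ to sweep through all frequencies that can occur.

*Proof.* Put $N=\sqrt{k_1}$. Let $f$ be smooth, with $\|f\|_\infty\le1$ and $f(t+T/2)=-f(t)$. Assume that its restriction to $[0,T/2]$ is supported in $[T/8,3T/8]$. Suppose that $x$ is a solution. Below, $N$ is large, and all constants depend only on $T$, $h$ and $v_0$.

*Step 1: a lower bound for $x$.* Set $y=x-x_d$, $Y=N^2y$ and $z=f+Y$. These functions change sign under the shift by $T/2$. So $w=v_0+z$ and $w_d=v_0-z$. Since $\bar z=0$ and $\|w\|_2<2$, we have $\|z\|_2<2$ and $\|Y\|_2<3$.

Let $q=\max\{x,x_d\}$. Then $F+F_d\ge2v_0^2/q^2$, so $\int_0^Tq^{-2}\le T/v_0^2$. Also $q(t+s)\le q(t)+s$ for $s\ge0$, because $\dot x\le1$. Hence
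$$\frac{T}{q(t)(q(t)+T)}=\int_0^T\frac{ds}{(q(t)+s)^2}\le\frac T{v_0^2},$$
which gives $q\ge q_0:=v_0^2/(2+T)$.

If $x(t_0)\le q_0/4$, then on $[t_0,t_0+q_0/4]$ we have $x\le q_0/2$, and hence $|y|\ge q_0/2$. This contradicts $\|y\|_2<3/N^2$. Thus $q_0/4\le x<2$. Recall also that $|\dot x|\le1+T$.

*Step 2: the fast oscillator.* Subtract the shifted equation from (2) and multiply by $N^2$. With $\Pi=\dot Y+AY$, we obtain
$$\dot\Pi+BY+N^2\Omega^2(Y+f)=0,\tag{7}$$
where
$$A=\int_0^1h(x_d+sy)\,ds,\qquad B=1-\frac{(v_0^2+z^2)(x+x_d)}{x^2x_d^2},\qquad\Omega=\Big(\frac{2v_0}{x^2}+\frac{2v_0}{x_d^2}\Big)^{1/2}.$$
By Step 1 there are constants with
$$0<\Omega_-\le\Omega\le\Omega_+,\qquad|\dot\Omega|\le L,\qquad|A|\le C,\qquad B\le1,\qquad\int_0^T|B|\le C .$$
Multiplying (7) by $Y$ and averaging gives
$$\|\Pi\|_2^2=\overline{BY^2}+N^2\,\overline{\Omega^2zY}+\overline{A\Pi Y}\le CN^2+C\|\Pi\|_2 .$$
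Hence $\|\Pi\|_2\le CN$ and $\|\dot Y\|_2\le CN$. Since $Y$ has a zero, $\|Y\|_\infty\le CN$.

Put $\zeta=\Pi/N+i\Omega Y$. From (7),
$$\dot\zeta-iN\Omega\zeta=-N\Omega^2f+r,\qquad r=\big(i\dot\Omega-i\Omega A-B/N\big)Y.\tag{8}$$
The estimates above give $\int_0^T(|\zeta|+|r|)\le C$.

*Step 3: the contradiction.* Let $S(t)=\int_0^t\Omega$. Fix a smooth function $\chi$, compactly supported in $(0,T/2)$ and equal to $1$ on $[T/8,3T/8]$. Multiply (8) by $\chi\,\Omega^{-2}\exp(-iNS)$ and integrate by parts. The derivative of $\chi\,\Omega^{-2}$ is bounded, so
$$\Big|\int_0^{T/2}f\exp(-iNS)\,dt\Big|\le\frac{C_0}N.\tag{9}$$
The constants $\Omega_\pm$, $L$ and $C_0$ do not depend on $f$, $x$ or $N$.

Now take $f=f_N$ on $[0,T/2]$, where $f_N$ is given by Lemma 14 for these constants. Extend it by $f(t+T/2)=-f(t)$. Then $\|f\|_\infty\le\Lambda N^{-1/2}\le1$ for large $N$, and (9) fails for every admissible $S$. So there is no solution. ∎

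## 4. Numerical examples

We evaluate the hypotheses of Theorem 8 for the data used in [1]:
$$e=9.9\times10^{-6},\qquad c=5.4\times10^{-3},\qquad V(t)=20+0.1579\cos(2\pi t/T).$$
The pull-in voltage is $v^*/\sqrt e\approx122.33$.

For linear damping, (N2) and (b) hold for every delay and every period if
$$g_1+\sqrt{g_1^2+g_2^2}\le19.7\qquad\text{and}\qquad\tfrac23|g_1|+1.0054\,|g_2|\le102 .$$
This region contains the gains $(3\times10^{-4},\,0.37)$ and $(0,-8)$ considered in [1]. It also contains, for instance, $(-60,50)$.

For position feedback alone we have $\beta<0.07$, and $\varphi'\ge0.895$ on $[0,0.07]$. So $\beta-\alpha<1.111\times10^{-3}$. Condition (c) then gives two solutions for $-36000\le g_1\le0$, with either damping, any delay and any period.

For squeeze film damping and $T=2\pi$, condition (b) holds for every $\gamma>0$ and every delay if $\frac23|g_1|+7.29\,|g_2|\le102$.

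## Appendix

We use van der Corput's lemma [13, Chapter VIII] in the following form. Suppose that $\psi\in C^2$ has a monotone derivative with $|\psi'|\ge\lambda$ on an interval. Then $|\int\exp(i\psi)|\le3/\lambda$ on that interval. If moreover $0\le\eta\le1$ and $\eta$ has total variation at most $2$, integration by parts gives $|\int\eta\exp(i\psi)|\le9/\lambda$.

**Lemma 14.** *Let $0<\Omega_-\le\Omega_+$ and $L,C_0>0$. There is $\Lambda>0$ such that, for all large $N$, some smooth real function $f_N$ supported in $[T/8,3T/8]$ satisfies $\|f_N\|_\infty\le\Lambda N^{-1/2}$ and*
$$\Big|\int f_N\exp(-iNS)\,dt\Big|>\frac{C_0}{N}$$
*for every $S\in C^2(\mathbb R)$ with $\Omega_-\le S'\le\Omega_+$ and $|S''|\le L$.*

*Proof.* Translate the interval to $[0,T/4]$. Put $s_0=84$, and fix $\tau>0$ with $\tau\Omega_+\le T/16$ and $\tau Ls_0^3\le3/2$. Let $\eta$ be smooth and supported in $[0,T/4]$, with $0\le\eta\le1$, total variation $2$, and $\eta=1$ on $[\tau\Omega_-/2,\,T/8]$. Define
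$$f_N(t)=\frac{\Lambda}{\sqrt N}\,\eta(t)\cos\frac{Nt^2}{2\tau},\qquad\Lambda=\frac{3C_0}{\sqrt\tau}.$$
The integral in the statement equals $\frac{\Lambda}{2\sqrt N}(I_++I_-)$, where
$$I_\pm=\int\eta\exp(iN\psi_\pm)\,dt,\qquad\psi_\pm=\pm\frac{t^2}{2\tau}-S .$$
Both phases have monotone derivatives. For $t\ge0$ we have $|\psi_-'|\ge\Omega_-$, so $|I_-|\le9/(N\Omega_-)$.

The phase $\psi_+$ has a unique critical point $t_*$, and $t_*\in[\tau\Omega_-,\tau\Omega_+]$. Substitute $t=t_*+s\sqrt{\tau/N}$, and let $\Psi(s)=N(\psi_+(t)-\psi_+(t_*))$. Then $\Psi(0)=\Psi'(0)=0$ and $|\Psi''-1|\le\tau L\le1/2$. We compare $\int\eta\exp(i\Psi)\,ds$ with the Fresnel integral $\int\exp(is^2/2)\,ds$, whose modulus is $\sqrt{2\pi}$.

On $|s|\ge s_0$ we have $|\Psi'|\ge s_0/2$. So this region contributes at most $36/s_0$ to the first integral and $6/s_0$ to the second, for a total of $1/2$. On $|s|\le s_0$ we have $\eta=1$ for large $N$, uniformly in $S$. There the two integrals differ by at most $\tau Ls_0^3/3\le1/2$. Therefore
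$$|I_+|\ge(\sqrt{2\pi}-1)\sqrt{\tau/N}\ge\tfrac32\sqrt{\tau/N}.$$
For large $N$, the integral in the statement thus has modulus at least $\Lambda\sqrt\tau/(2N)>C_0/N$. ∎
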